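# Exact control conditions for an iterative algorithm for a general system of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Kwun and Qin proved that, in a uniformly convex and 2-uniformly smooth Banach space, an anchored iteration converges strongly to a solution of a general system of variational inequalities that is also fixed by a strict pseudo-contraction. For non-summable anchor weights, we give a necessary and sufficient condition on the control sequences for this conclusion. The criterion holds in every 2-uniformly smooth space, with no convexity assumption, if the relative weight $\delta_n$ of the pseudo-contraction satisfies $\limsup\delta_n<1$. It holds for arbitrary weights if the space is uniformly convex and both step sizes are below their endpoint values. We also answer their question about $L^p$, $1<p<2$, in the negative. In $\ell^p$ and $L^p[0,1]$, whatever the step sizes, no deterministic method based on evaluations of the operators converges weakly to a solution of every solvable system.

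## 1. Introduction

Let $E\ne\{0\}$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A mapping $A:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
A mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction*, where $0<\kappa<1$, if $I-T$ is $\kappa$-inverse-strongly accretive. Its fixed point set is written $F(T)$.

Let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive, and let $\lambda,\mu>0$. The *general system of variational inequalities* asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,& x\in C,\\ \langle\mu Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,& x\in C.\end{cases}\tag{1.1}$$
Ceng, Wang and Yao [5] studied it in Hilbert spaces. If $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, the solutions are the pairs with $x^*\in F(G)$ and $y^*=Q_C(x^*-\mu Bx^*)$, where
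$$G=Q_C(I-\lambda A)Q_C(I-\mu B);$$
see [8, Lemma 2.6]. To approximate a point of $F=F(T)\cap F(G)$, Kang, Kwun and Qin [8] put $S=(1-a)I+aT$, fixed $u\in C$, and used the scheme
$$\begin{cases}y_n=Q_C(x_n-\mu Bx_n),\\ z_n=Q_C(y_n-\lambda Ay_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)z_n].\end{cases}\tag{$\Delta$}$$
Throughout this paper the four control sequences lie in $[0,1]$ and satisfy
$$\alpha_n+\beta_n+\gamma_n=1,\qquad \sum_{n=1}^\infty\alpha_n=\infty.\tag{1.2}$$

**Theorem 1.1** ([8, Theorem 3.1]). *Let $E$ be uniformly convex and 2-uniformly smooth with smoothness constant $K$. Suppose that $F\ne\emptyset$, $x_1=u$ and*
$$0<\lambda\le\alpha/K^2,\qquad 0<\mu\le\beta/K^2,\qquad 0<a<\min\{1,\kappa/K^2\}.\tag{1.3}$$
*If $\alpha_n\to0$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\delta_n\to\delta\in(0,1)$, then $x_n\to Q_Fu$, where $Q_F$ is the sunny nonexpansive retraction onto $F$.*

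Remark 3.1 of [8] asks whether this theorem works in $L^p$ for $1<p<2$.

Control conditions for anchored iterations have been weakened in several settings. For a single averaged mapping with constant averaging weight, Suzuki [15] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are the exact conditions. Saejung [12] treated strongly nonexpansive mappings. For a single strict pseudo-contraction in a 2-uniformly smooth space, Song and Wang [13] need neither uniform convexity nor $\liminf\beta_n>0$. Bauschke [1] treated finitely many mappings used in cyclic order in a Hilbert space. For the system (1.1), Cai [4] studied a viscosity scheme in $q$-uniformly smooth spaces. Sulaver [14] recently combined the system with an equilibrium problem and countably many mappings in a Hilbert space; there the weights may oscillate, but each of them stays eventually away from $0$ and $1$.

We determine how much weight each of the two problems must receive. Put
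$$s_n=\gamma_n\delta_n,\qquad r_n=\gamma_n(1-\delta_n).$$
For any sequence $\{c_i\}$ write $c[m,n)=\sum_{m\le i<n}c_i$. The condition is the following.

> **(W)** Whenever $m_k\to\infty$, $n_k>m_k$ and $\inf_k\alpha[m_k,n_k)>0$, both $s[m_k,n_k)$ and $r[m_k,n_k)$ tend to infinity.

Our main result, Theorem 3.2, concerns 2-uniformly smooth spaces and parameters satisfying (1.2) and (1.3). It shows that (W) is necessary and sufficient for convergence for all data in each of these cases:

- **(a)** $\limsup\delta_n<1$;
- **(b)** $E$ is uniformly convex and $\limsup r_n<1$;
- **(c)** $E$ is uniformly convex, $\lambda<\alpha/K^2$ and $\mu<\beta/K^2$.

Case (a) contains Theorem 1.1 and removes uniform convexity from it. Condition (W) imposes no regularity on the weights. They may oscillate or tend to zero, and in cases (b) and (c) either problem may be ignored during stretches of unbounded length. To our knowledge the criterion is new even in Hilbert spaces. Two examples show that (W) need not suffice when (a)–(c) all fail. Theorem 3.5 answers the question about $L^p$.

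The usual proofs show that the relevant iterates are approximate fixed points of both mappings. That information is not available while one mapping is idle. We instead compare the iterate with a later one, taken at the end of the idle stretch. Comparisons of this kind come from the Hilbert space theory of unrestricted products; see Dye and Reich [7] and Borodin and Kopecká [2]. Lemma 2.5 makes the comparison possible in a Banach space whose duality mapping is not weakly continuous.

## 2. Preliminaries

In a smooth Banach space,
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
If $E$ is uniformly smooth, then $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is uniformly continuous on bounded sets.

A retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for $t\ge0$. A mapping $R$ is *firmly nonexpansive* if $\|Rx-Ry\|^2\le\langle x-y,J(Rx-Ry)\rangle$. A nonexpansive mapping $R$ is *strongly nonexpansive* if $(v_k-w_k)-(Rv_k-Rw_k)\to0$ whenever $\{v_k-w_k\}$ is bounded and $\|v_k-w_k\|-\|Rv_k-Rw_k\|\to0$.

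**Proposition 2.1** (Reich [10]). *A retraction $Q$ of a smooth space $E$ onto $C$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x\in E$ and $y\in C$. In that case it is firmly nonexpansive.*

**Proposition 2.2** (Reich [11]). *Let $E$ be uniformly smooth and let $R:E\to E$ be nonexpansive with $F(R)\neq\emptyset$. For each $z\in E$, the solution of $z_t=tz+(1-t)Rz_t$ converges strongly as $t\downarrow0$. The limit defines the sunny nonexpansive retraction $Q_{F(R)}$ of $E$ onto $F(R)$.*

From now on, $C$ is always assumed to be a sunny nonexpansive retract of $E$. For a nonexpansive $R:C\to C$ we apply Proposition 2.2 to $RQ_C$, which has the same fixed points. Thus $Q_{F(R)}$ is defined on all of $E$.

**Lemma 2.1** (Xu [16]). (i) *If $E$ is 2-uniformly smooth, there is a least constant $K$, the smoothness constant, such that*
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2,\qquad x,y\in E.$$
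(ii) *If $E$ is uniformly convex and $M>0$, there is a strictly increasing function $\varphi$ with $\varphi(0)=0$ such that, for $\|x\|,\|y\|\le M$ and $t\in[0,1]$,*
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-t(1-t)\varphi(\|x-y\|).$$

By (i), a $\nu$-inverse-strongly accretive mapping $V$ satisfies, for $t>0$,
$$\|(I-tV)x-(I-tV)y\|^2\le\|x-y\|^2-2t(\nu-K^2t)\|Vx-Vy\|^2.\tag{2.2}$$
So $I-tV$ is nonexpansive for $t\le\nu/K^2$, and strongly nonexpansive for $t<\nu/K^2$.

**Lemma 2.2** (Bruck and Reich [3]). *A composition of strongly nonexpansive mappings is strongly nonexpansive. In a uniformly convex space, every firmly nonexpansive mapping is strongly nonexpansive.*

**Lemma 2.3** (Cominetti, Soto and Vaisman [6]). *Let $R$ be a nonexpansive self-mapping of a convex set of finite diameter $d$ in a normed space. If $w_j=(1-t_j)w_{j-1}+t_jRw_{j-1}$ with $t_j\in[0,1]$, then*
$$\|w_n-Rw_n\|\le d\Big(\pi\sum_{j=1}^nt_j(1-t_j)\Big)^{-1/2}.$$

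By the triangle inequality, a step of this iteration increases neither $\|w_j-Rw_j\|$ nor the distance to any fixed point of $R$.

The next lemma is standard; compare the proof of (3.9) in [8].

**Lemma 2.4.** *Let $E$ be uniformly smooth, let $R:C\to C$ be nonexpansive with a fixed point, and put $Q=Q_{F(R)}$. If $\{v_k\}\subset C$ is bounded and $v_k-Rv_k\to0$, then for every $z\in E$,*
$$\limsup_k\langle z-Qz,J(v_k-Qz)\rangle\le0,\qquad \limsup_k\big(\|v_k-Qz\|^2-\|v_k-z\|^2\big)\le0.$$

*Proof.* Pairing $z_t-v_k=t(z-v_k)+(1-t)(RQ_Cz_t-v_k)$ with $J(z_t-v_k)$ gives
$$t\langle z-z_t,J(v_k-z_t)\rangle\le\|Rv_k-v_k\|\,\|z_t-v_k\|.$$
Let $k\to\infty$ and then $t\downarrow0$, using the uniform continuity of $J$ on bounded sets. This proves the first inequality. The second follows from the first and (2.1). $\square$

The following comparison lemma is our main tool.

**Lemma 2.5.** *In the setting of Lemma 2.4, let $\bar x\in F(R)$ and let $\{w_k\}$ be bounded. Suppose that*
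$$\|v_k-\bar x\|-\|w_k-\bar x\|\to0,\qquad J(v_k-\bar x)\rightharpoonup f,\qquad J(w_k-\bar x)\rightharpoonup g.$$
*Let $U$ be a set of unit vectors with $\sup_{y\in U}\langle y,f\rangle=\|f\|$. Assume that*
$$\limsup_k\big(\|w_k-z\|-\|v_k-z\|\big)\le0$$
*for every point $z=Q(\bar x+y/m)$ with $y\in U$ and $m\in\mathbb N$. Then $\|f+g\|\ge2\|f\|$.*

*Proof.* After a translation, $\bar x=0$. Fix $y\in U$ and $t=1/m$, and put $z=Q(ty)$. Then $\|z\|\le t$. The number $\omega(t)=\sup_k\|J(v_k-ty)-Jv_k\|$ tends to $0$ with $t$. By Lemma 2.4 and (2.1), as $k\to\infty$,
$$\|v_k-z\|^2\le\|v_k-ty\|^2+o(1)\le\|v_k\|^2-2t\langle y,f\rangle+2t\omega(t)+o(1).$$
On the other hand, (2.1) and the hypotheses give
$$\|v_k-z\|^2\ge\|v_k\|^2-2\langle z,f\rangle-o(1)$$
and
$$\|v_k-z\|^2\ge\|w_k-z\|^2-o(1)\ge\|v_k\|^2-2\langle z,g\rangle-o(1).$$
Hence $\langle z/t,f\rangle$ and $\langle z/t,g\rangle$ are both at least $\langle y,f\rangle-\omega(t)$. Therefore $\|f+g\|\ge2\langle y,f\rangle-2\omega(t)$. Let $m\to\infty$ and take the supremum over $y\in U$. $\square$

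## 3. Main results

We begin with a theorem in which $S$ and $G$ are general mappings.

**Theorem 3.1.** *Let $E$ be uniformly smooth and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $S:C\to C$ be strongly nonexpansive and $G:C\to C$ nonexpansive, with $F=F(S)\cap F(G)\ne\emptyset$. Assume (1.2), (W), and one of the following:*

- (H1) $\limsup\delta_n<1$;
- (H2) *$E$ is uniformly convex and $\limsup r_n<1$;*
- (H3) *$G$ is strongly nonexpansive.*

*Then, for all $u,x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+s_nSx_n+r_nGx_n$$
*converges strongly to $Q_Fu$.*

*Proof.* Applying (W) to intervals of length one shows that $\alpha_n\to0$.

Put $D=\frac12(S+G)$. If $x=Dx$ and $z\in F$, then
$$\|x-z\|\le\tfrac12\|Sx-z\|+\tfrac12\|Gx-z\|\le\|x-z\|.$$
So $\|Sx-z\|=\|x-z\|$, which gives $Sx=x$ and then $Gx=x$. Thus $F(D)=F$, and $\bar x=Q_Fu$ exists by Proposition 2.2.

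Choose $M>0$ with $\|u-\bar x\|\le M$ and $\|x_1-\bar x\|\le M$. By induction, $\|x_n-\bar x\|\le M$ for all $n$. Put
$$\sigma_n=\|x_n-Sx_n\|,\qquad\rho_n=\|x_n-Gx_n\|,\qquad t_n=\langle u-\bar x,J(x_n-\bar x)\rangle,$$
$$\hat x_n=(1-s_n-r_n)x_n+s_nSx_n+r_nGx_n.$$
Then $\sigma_n,\rho_n\le2M$ and $\|x_{n+1}-\hat x_n\|\le2M\alpha_n$. In particular,
$$\|x_{n+1}-z\|\le\|x_n-z\|+2M\alpha_n,\qquad z\in F.\tag{3.1}$$
For $i\le n$, let $w_{i,n}$ be obtained from $x_i$ by applying $(1-r_j)I+r_jG$ successively for $j=i,\dots,n-1$. These mappings are nonexpansive, so
$$\|x_n-w_{i,n}\|\le\sum_{i\le j<n}(s_j\sigma_j+2M\alpha_j).\tag{3.2}$$

*Step 1. Large residuals force a decrease.* Put $e_n=\|x_n-\bar x\|^2-\|\hat x_n-\bar x\|^2\ge0$. We show that for each $\eta>0$ there is $c>0$ such that, for large $n$,
$$\sigma_n\ge\eta\ \Longrightarrow\ e_n\ge cs_n,\tag{3.3}$$
and, under (H2) or (H3),
$$\rho_n\ge\eta\ \Longrightarrow\ e_n\ge cr_n.\tag{3.4}$$
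Convexity gives
$$e_n\ge s_n\big(\|x_n-\bar x\|^2-\|Sx_n-\bar x\|^2\big)+r_n\big(\|x_n-\bar x\|^2-\|Gx_n-\bar x\|^2\big).$$
Strong nonexpansiveness now yields (3.3), and also (3.4) under (H3).

Under (H2), we have $1-r_n\ge b>0$ for large $n$. Write
$$\hat x_n=(1-r_n)v_n+r_nGx_n,\qquad v_n=x_n+\frac{s_n}{1-r_n}(Sx_n-x_n).$$
Note that $\|v_n-\bar x\|\le\|x_n-\bar x\|$. Let $\rho_n\ge\eta$. If $\|v_n-Gx_n\|\ge\eta/2$, then Lemma 2.1(ii) gives $e_n\ge b\varphi(\eta/2)r_n$. Otherwise $\|v_n-x_n\|\ge\eta/2$, so $\sigma_n\ge\eta/2$ and $s_n\ge b\eta/(4M)$. Then (3.3), applied with $\eta/2$, bounds $e_n$ below by a positive constant. Since $r_n\le1$, (3.4) follows.

*Step 2. Intervals on which distances hardly change.* The closed span $Z$ of $\{J(x_n-\bar x)\}$ is separable. Choose a countable set $U$ of unit vectors with $\sup_{y\in U}\langle y,f\rangle=\|f\|$ for all $f\in Z$. Define the countable set
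$$F_0=\{\bar x\}\cup\{Q_F(\bar x+y/m):y\in U,\ m\in\mathbb N\}\subset F.$$
Suppose that $l_k<n_k<m_k$, that $l_k\to\infty$, and that

1. $\alpha[l_k,m_k)\to0$;
2. $s[l_k,n_k)$, $s[n_k,m_k)$ and $r[n_k,m_k)$ tend to infinity;
3. $\|x_{l_k}-z\|-\|x_{m_k}-z\|\to0$ for every $z\in F_0$.

We claim that
$$\limsup_kt_{n_k}\le0.\tag{3.5}$$
We may assume that $t_{n_k}$ converges, and we pass to further subsequences freely.

By (3.1) and properties 1 and 3,
$$\max_{l_k\le i,j\le m_k}\big|\,\|x_i-z\|-\|x_j-z\|\,\big|\to0,\qquad z\in F_0.\tag{3.6}$$
Since $e_n\le\|x_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2+4M^2\alpha_n$, we have $e[l_k,m_k)\to0$. By Step 1, if $\eta_k\downarrow0$ slowly enough, then
$$\sum_{l_k\le n<m_k,\ \sigma_n>\eta_k}s_n\to0,\tag{3.7}$$
and, under (H2) or (H3),
$$\sum_{l_k\le n<m_k,\ \rho_n>\eta_k}r_n\to0.\tag{3.8}$$

We first show that one of the two residuals is small at time $n_k$.

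Assume (H2) or (H3). Let $i_k$ be the first index $i\ge n_k$ with $\min\{\sigma_i,\rho_i\}\le\eta_k$. By (3.7) and property 2, this index exists and is less than $m_k$ for large $k$. By (3.7), (3.8) and property 1,
$$\|x_{i_k}-x_{n_k}\|\le2M\big(\alpha[n_k,i_k)+s[n_k,i_k)+r[n_k,i_k)\big)\to0.$$
As $I-S$ and $I-G$ are 2-Lipschitz, $\min\{\sigma_{n_k},\rho_{n_k}\}\to0$.

Assume (H1), say $\delta_n\le\bar\delta<1$ for large $n$. Then $s_n\le r_n/(1-\bar\delta)$, and always $s_n\le1-r_n$. Hence $s_n\le b'\omega_n$, where $\omega_n=r_n(1-r_n)$ and $b'=2/(1-\bar\delta)$. Fix $H>0$. By property 2, for large $k$ there is a largest $i_k\in[l_k,n_k)$ with $\omega[i_k,n_k)\ge H$. Then $s[i_k,n_k)\le b'(H+1)$, so (3.7) gives
$$\sum_{i_k\le j<n_k}s_j\sigma_j\le b'(H+1)\eta_k+o(1)\to0.$$
By (3.2), $x_{n_k}-w_{i_k,n_k}\to0$. Lemma 2.3, applied on the $G$-invariant set $\{x\in C:\|x-\bar x\|\le M\}$, yields $\limsup\rho_{n_k}\le2M/\sqrt{\pi H}$. Since $H$ is arbitrary, $\rho_{n_k}\to0$.

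After passing to a subsequence, there are therefore two possibilities: either $\rho_{n_k}\to0$ and (3.7) holds, or $\sigma_{n_k}\to0$ and (3.8) holds. The rest of this step uses no property of $S$ and $G$ other than nonexpansiveness, and it is symmetric in them. We treat the first possibility.

Let $n_k'$ be the first index $i\ge n_k$ with $\sigma_i\le\eta_k$. By (3.7) and property 2, $n_k'<m_k$ for large $k$, and $s[n_k,n_k')\to0$. So $x_{n_k'}-w_{n_k,n_k'}\to0$ by (3.2). The observation after Lemma 2.3 now gives $\rho_{n_k'}\to0$ and
$$\limsup_k\big(\|x_{n_k'}-z\|-\|x_{n_k}-z\|\big)\le0,\qquad z\in F(G).\tag{3.9}$$
Since also $\sigma_{n_k'}\to0$, we have $x_{n_k'}-Dx_{n_k'}\to0$.

Pass to a subsequence with $J(x_{n_k}-\bar x)\rightharpoonup f$ and $J(x_{n_k'}-\bar x)\rightharpoonup g$. Both limits lie in $Z$. We apply Lemma 2.5 twice.

- With $R=G$, $v_k=x_{n_k}$ and $w_k=x_{n_k'}$, its hypotheses follow from (3.6) at $\bar x$ and (3.9). Hence $\|f+g\|\ge2\|f\|$.
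- With $R=D$, $v_k=x_{n_k'}$ and $w_k=x_{n_k}$, they follow from (3.6) and the definition of $F_0$. Hence $\|f+g\|\ge2\|g\|$.

Since $E^*$ is strictly convex, $f=g$. Lemma 2.4 for $D$ then gives
$$\lim_kt_{n_k}=\langle u-\bar x,g\rangle=\lim_kt_{n_k'}\le0.$$
This proves (3.5).

*Step 3. An averaged inequality.* Partition $\mathbb N$ into consecutive finite intervals $L_1,L_2,\dots$ with $1\le\sum_{n\in L_j}\alpha_n\le2$. We show that
$$\varepsilon_j:=\sum_{n\in L_j}\alpha_n\max\{t_{n+1},0\}\to0.\tag{3.10}$$
Suppose instead that $\varepsilon_j\ge3\varepsilon>0$ for infinitely many $j$. Call $n$ *bad* if $t_{n+1}\ge\varepsilon$. Since $t_n\le M^2$, the bad indices in each such $L_j$ have total $\alpha$-weight at least $\varepsilon/M^2$.

List $F_0$ as $c_1,c_2,\dots$, with repetitions if necessary, and put
$$d_n=\sum_{i=1}^\infty2^{-i}\big(\|x_n-c_i\|-\|x_{n+1}-c_i\|+2M\alpha_n\big).$$
Every term of this series is nonnegative by (3.1). Telescoping gives $\sum_{n\in L_j}d_n\le6M$.

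Given a large $k$, use $\alpha_n\to0$ and (W) to choose one of the intervals $L_j$ with $\varepsilon_j\ge3\varepsilon$ so far out that:

- $\min L_j\ge k$, and $\alpha_n\le1/(4k)$ on $L_j$;
- every subinterval of $L_j$ with $\alpha$-weight at least $1/(2k)$ has $s$-weight and $r$-weight at least $k$.

Cut $L_j$ into $k$ consecutive pieces, each of $\alpha$-weight between $1/(2k)$ and $3/k$. At least $N_k=\varepsilon k/(3M^2)-2$ pieces, other than the first and the last, contain a bad index. Join each of these pieces to its two neighbours. Every index belongs to at most three of the resulting intervals. Hence one of them, say $[l_k,m_k)$, satisfies
$$d[l_k,m_k)\le18M/N_k\to0.$$

Let $n_k-1$ be a bad index in its middle piece. Properties 1 and 2 of Step 2 hold by construction. Property 3 follows from
$$0\le\|x_{l_k}-c_i\|-\|x_{m_k}-c_i\|+2M\alpha[l_k,m_k)\le2^i\,d[l_k,m_k).$$
But $t_{n_k}\ge\varepsilon$, which contradicts (3.5). This proves (3.10).

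*Step 4. Convergence.* By (2.1),
$$\|x_{n+1}-\bar x\|^2\le(1-\alpha_n)\|x_n-\bar x\|^2+2\alpha_nt_{n+1}.$$
Let $b_j$ be the value of $\|x_n-\bar x\|^2$ at $n=\min L_j$. Since $\prod_{n\in L_j}(1-\alpha_n)\le\exp(-1)<\frac12$, we get $b_{j+1}\le\frac12b_j+2\varepsilon_j$. Thus $b_j\to0$ by (3.10). For $n\in L_j$ we have $\|x_n-\bar x\|^2\le b_j+2\varepsilon_j$, so $x_n\to\bar x$. $\square$

We now return to the system (1.1), with $S$ and $G$ as in Section 1.

**Theorem 3.2.** *Let $E\neq\{0\}$ be 2-uniformly smooth. Fix constants satisfying (1.3) and control sequences satisfying (1.2). Assume one of the following:*

- (a) $\limsup\delta_n<1$;
- (b) *$E$ is uniformly convex and $\limsup r_n<1$;*
- (c) *$E$ is uniformly convex, $\lambda<\alpha/K^2$ and $\mu<\beta/K^2$.*

*Then the following statements are equivalent.*

(i) *Condition (W) holds.*

(ii) *For every closed convex sunny nonexpansive retract $C$ of $E$, all $\alpha$- and $\beta$-inverse-strongly accretive mappings $A,B:C\to E$, every $\kappa$-strict pseudo-contraction $T:C\to C$ with $F\neq\emptyset$, and all $u,x_1\in C$, the sequence defined by $(\Delta)$ converges strongly to $\bar x=Q_Fu$.*

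*In that case $y_n\to\bar y=Q_C(\bar x-\mu B\bar x)$, and $(\bar x,\bar y)$ solves (1.1). If (W) fails, then, regardless of (a)–(c), there are linear data with $C=E$, $x_1=u$ and $F=\{0\}$ for which $x_n$ does not converge weakly to $0$.*

*Proof.* Assume (W). By (2.2), $S$ is strongly nonexpansive and $G$ is nonexpansive. Also $F(S)=F(T)$. Cases (a) and (b) are (H1) and (H2). In case (c), $G$ is strongly nonexpansive by (2.2), Proposition 2.1 and Lemma 2.2, so (H3) holds. Theorem 3.1 gives (ii). The assertions about $\bar y$ follow from continuity and $\bar x\in F(G)$.

Now suppose that (W) fails. Then there are intervals $[m_k,n_k)$ with $m_k\to\infty$ and $\alpha[m_k,n_k)\ge\varepsilon>0$ on which either the $s$-weights or the $r$-weights are bounded. Take $C=E$, $B=0$ and $x_1=u\ne0$.

In the first case take $A=0$ and $T=0$, and put $\theta_n=as_n$. In the second case take $T=I$ and $A=cI$ with $c=\min\{1/\alpha,1/\lambda\}$, and put $\theta_n=\lambda cr_n$. In both cases $F=\{0\}$ and $x_n=\xi_nu$, where
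$$\xi_{n+1}-\xi_n=\alpha_n(1-\xi_n)-\theta_n\xi_n.$$
If $\xi_n\to0$, then summation gives
$$\sum_{m_k\le n<n_k}\alpha_n(1-\xi_n)=\xi_{n_k}-\xi_{m_k}+\sum_{m_k\le n<n_k}\theta_n\xi_n\to0.$$
The left side is eventually at least $\varepsilon/2$, a contradiction. $\square$

**Corollary 3.3.** *Let $E$ be 2-uniformly smooth, let (1.2) and (1.3) hold, and let $F\ne\emptyset$. If $\alpha_n=o(\gamma_n\delta_n)$ and $\limsup\delta_n<1$, then $(\Delta)$ converges strongly to $Q_Fu$. In particular, Theorem 1.1 holds without uniform convexity.*

*Proof.* The hypotheses give $\alpha_n=o(\min\{s_n,r_n\})$, which implies (W). $\square$

The next corollary treats schemes that work on only one of the two problems at each step.

**Corollary 3.4.** *In case* (c) *of Theorem 3.2, let $\alpha_n=1/(n+1)$, $\beta_n=0$ and $\delta_n\in\{0,1\}$. Suppose that $\delta_n$ changes its value infinitely often, at the times $\tau_1<\tau_2<\cdots$. Then statement* (ii) *holds if and only if $\tau_{j+1}/\tau_j\to1$.*

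*Proof.* We have $\alpha[m,n)=\log(n/m)+O(1/m)$. If the ratios do not tend to $1$, a subsequence of the intervals $[\tau_j,\tau_{j+1})$ violates (W). If they tend to $1$, the number of changes in the intervals appearing in (W) tends to infinity. Since $\gamma_n\ge1/2$, (W) follows. $\square$

**Remark 3.1.** Uniform convexity alone cannot replace (a)–(c). Take $E=C=\mathbb R$, $T=I$, $B=0$, $A=I/\alpha$ and $\lambda=2\alpha=\alpha/K^2$, so that $G=-I$. Let $\beta_n=0$. Let $\delta_n=0$ for odd $n$ and $\delta_n=1$ for even $n$. Let $\alpha_n=1/n$ if $4$ divides $n$, and $\alpha_n=0$ otherwise. Then (W) holds, but $x_1=u$ gives $|x_n|=|u|$ for all $n$.

The following example shows that uniform convexity cannot simply be deleted from (b) or (c). When (a)–(c) all fail, (W) remains necessary, but we do not determine the exact condition.

**Example 3.1.** Let $E=\mathbb R^2$, with unit ball the sum of $[-1,1]\times\{0\}$ and the Euclidean unit disc. Its boundary is a $C^1$ curve made of segments and circular arcs. So $J$ is Lipschitz and $E$ is 2-uniformly smooth.

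Let $C=[-1,0]\times[0,1]$. The norm is invariant under sign changes of the coordinates, so $Q_C$ is coordinatewise truncation, by Proposition 2.1. Take $B=0$ and $\lambda A\equiv(-1,0)$. Then $G(\xi,\zeta)=(0,\zeta)$.

For $i\ge1$ put $g_i(\xi,\zeta)=\xi+(1+1/i)\zeta$. The kernel of $g_i$ meets the unit sphere at two points interior to the circular arcs. The tangent direction there is $h_i=(1,\nu_i)$, with $\nu_i>0$ and $\nu_i\to0$. On the unit sphere, $g_i(w)$ and $\langle h_i,Jw\rangle$ have the same sign, and both vanish only at these two points, to first order. Hence
$$g_i(w)\langle h_i,Jw\rangle\ge\kappa_i\|g_i(w)h_i\|^2,\qquad w\in E,$$
for some $\kappa_i>0$. Define
$$V_i(\xi,\zeta)=\max\{\xi+\zeta-(1-\zeta)/i,\,0\}\,h_i.$$
Since $V_ix-V_iy=t\,g_i(x-y)h_i$ for some $t\in[0,1]$, the mapping $V_i$ is $\kappa_i$-inverse-strongly accretive.

Choose $c_i>0$ with $\sum c_i(1+\nu_i+1/\kappa_i)\le1$, and put $V=(V^1,V^2)=\sum c_iV_i$. By the Cauchy–Schwarz inequality, $V$ is 1-inverse-strongly accretive. On $C$, the coefficient of $h_i$ in $V_i$ is at most $\min\{\xi+1,\zeta\}$, so $T=I-V$ maps $C$ into $C$. We have $F(T)=\{(\xi,\zeta)\in C:\xi+\zeta\le0\}$, and hence $F=\{0\}$.

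If $V^1$ is small at a point of $C$, then so is $\max\{\xi+\zeta,0\}$, by compactness. If in addition $\zeta\le\frac12$, only terms with large $i$ contribute to $V$. So for each $j$ there is $\epsilon_j\in(0,\frac14)$ such that
$$\zeta\le\tfrac12\ \text{ and }\ \tfrac a2V^1\le\epsilon_j\quad\Longrightarrow\quad V^2\le V^1/(4j).$$

Take $u=(-1,1)$ and the constant weights $s_n=\frac12$, $r_n=\epsilon_j$, $\alpha_n=\epsilon_j/j$. The iteration mapping is a strict contraction, and its fixed point $(\xi,\zeta)$ satisfies
$$\tfrac a2V^1=-\epsilon_j\xi-\tfrac{\epsilon_j}{j}(1+\xi)\le\epsilon_j,\qquad \tfrac a2V^2=\tfrac{\epsilon_j}j(1-\zeta).$$
These relations force $\zeta>\frac12$.

Now use these weights for $j=1,2,\dots$ in turn. Keep the $j$th choice until its $\alpha$-weight exceeds $1$ and the second coordinate of the iterate exceeds $\frac12$. Then (1.2) holds, $r_n\le\frac14$, and $\alpha_n=o(\min\{s_n,r_n\})$, so (W) holds. Nevertheless $x_n\not\to0$.

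We turn to the question in [8, Remark 3.1]. By a *deterministic evaluation method* we mean a rule that, for $n=1,2,\dots$, selects an approximation $x_n\in E$ and a test point $w_n\in E$ as arbitrary functions of the values $Aw_i,Bw_i$, $i<n$. The rule may depend on $E,\alpha,\beta,\lambda,\mu$. Methods with finitely many evaluations per iteration are included, by repeating the approximations.

**Theorem 3.5.** *Let $1<p<2$, let $E=\ell^p$ or $L^p[0,1]$, and let $\alpha,\beta,\lambda,\mu>0$ be arbitrary. Take $C=E$ and $T=I$. In both statements below, $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly accretive.*

(i) *There are bounded linear $A,B$ with $F=\{0\}$, and a point $x_1=u\ne0$, such that for all control sequences the iterates of $(\Delta)$ remain in $\{tu:t\ge1\}$.*

(ii) *For every deterministic evaluation method there are $A,B$ with $F\ne\emptyset$ such that $x_n$ does not converge weakly to any point of $F$.*

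*Proof.* Put $b=\max\{\alpha/\lambda,\beta/\mu\}$.

*Step 1. Two operators in a plane.* Let $Y$ be the $L^p$ space of a two-point probability space with masses $\tau$ and $1-\tau$. Let $e$ be the constant function $1$, and let $h$ have mean zero and norm one. The function $N(v)=\frac12\|e+vh\|^2$ is smooth near $0$, with
$$N'(0)=0,\qquad \Lambda:=N''(0)=(p-1)\,\mathbb E h^2.$$
As $\tau\to0$ we have $\mathbb Eh^2\sim\tau^{1-2/p}\to\infty$. Fix $\tau$ so that $\Lambda>2b+1$.

The quotient $N'(v)/v$ is positive and continuous. It tends to $\Lambda$ at $0$ and to $1$ at $\pm\infty$, so its infimum $c_0$ is positive. Fix $0<\theta<\min\{1,c_0/b\}$. Then $\Lambda-b\theta>0$.

For small $\epsilon>0$, put $e'=(1-(b+1)\epsilon^2)e+\epsilon h$, and define linear operators on $Y$ by
$$M_1e=e-e',\qquad M_1h=(\Lambda-2b\theta)\epsilon e+\theta h,$$
$$M_2e'=e'-e,\qquad M_2h=(2b\theta-\Lambda-\Lambda\theta)\epsilon e+\theta h.$$
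Write $\Phi_i(w)=\langle M_iw,Jw\rangle-b\|M_iw\|^2$. We have
$$\langle h,J(e+vh)\rangle=\Lambda v+O(v^2),\qquad\langle e,J(e+vh)\rangle=1+O(v^2).$$
On substituting, the terms in $\epsilon v$ cancel, and we obtain
$$\Phi_1(e+vh)=\epsilon^2+\theta(\Lambda-b\theta)v^2+O\big((\epsilon+|v|)^3\big),$$
$$\Phi_2(e'+vh)=(\Lambda-2b-1)\epsilon^2+\theta(\Lambda-b\theta)v^2+O\big((\epsilon+|v|)^3\big).$$
By homogeneity, for all small $\epsilon>0$ both functions are positive on a neighbourhood of $\pm e$ that does not depend on $\epsilon$.

As $\epsilon\to0$, both converge uniformly on the unit sphere to the function whose value at $w=te+vh$ is
$$\theta v\langle h,Jw\rangle-b\theta^2v^2\ge\theta(c_0-b\theta)v^2.$$
This is bounded away from zero on the part of the unit sphere outside that neighbourhood. So for small $\epsilon$ there is $\eta>0$ with
$$\langle M_iw,Jw\rangle\ge b\|M_iw\|^2+\eta\|w\|^2,\qquad w\in Y,\ i=1,2.\tag{3.11}$$
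The operator $(I-M_2)(I-M_1)$ fixes $e$. It maps $h$ to a vector whose $h$-coordinate $\vartheta$, in the basis $e,h$, tends to $(1-\theta)^2$ as $\epsilon\to0$. Fix $\epsilon$ so that (3.11) holds and $\vartheta\ne1$.

*Step 2. Embedding an arbitrary Lipschitz equation.* Let $X$ be a second copy of $E$. The space $E$ is isometric to the corresponding space of $Y$-valued functions. We write its elements as $\xi e+\zeta h$ with $\xi,\zeta\in X$, and let $M_1,M_2$ act pointwise. For $w\ne0$,
$$\langle M_iw,Jw\rangle=\|w\|^{2-p}\int_{w\ne0}\|w\|_Y^{p-2}\langle M_iw,J_Yw\rangle.$$
Since $p<2$, Hölder's inequality gives
$$\|M_iw\|^2\le\|w\|^{2-p}\int_{w\ne0}\|w\|_Y^{p-2}\|M_iw\|_Y^2.$$
Therefore (3.11) holds on $E$. It follows that $M_2+R$ is $b$-inverse-strongly accretive whenever the Lipschitz constant $l$ of $R$ satisfies $l+b(2l\|M_2\|+l^2)\le\eta$.

Define a bounded linear mapping $P:E\to X$ by $P(\xi e'+\zeta h)=\xi$. There is $c>0$ such that, for every 1-Lipschitz $\Psi:X\to X$, the mappings
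$$Ay=\lambda^{-1}\big(M_2y-c\,\Psi(Py)e\big),\qquad B=\mu^{-1}M_1$$
are $\alpha$- and $\beta$-inverse-strongly accretive. For these mappings, the $h$-coordinate of $G(\xi e+\zeta h)$ is $\vartheta\zeta$, and $G(\xi e)=(\xi+c\Psi(\xi))e$. Hence
$$F=\{\xi e:\Psi(\xi)=0\}.\tag{3.12}$$

For (i), take $\Psi=I$ and $u=\xi e\ne0$. Then $x_n=t_nu$, where $t_1=1$ and $t_{n+1}=\alpha_n+(1-\alpha_n+cr_n)t_n$. By induction, $t_n\ge1$.

*Step 3. Proof of* (ii). We construct $\Psi$ while the method runs, following the resisting oracle technique of [9]. Choose $\xi_0\in X$ and $f\in X^*$ with $\|\xi_0\|=\|f\|=f(\xi_0)=1$. For a closed ball $\mathcal B\subset X$ of radius $\varrho$, put
$$\psi_{\mathcal B}(\xi)=\max\{\varrho/8,\operatorname{dist}(\xi,\mathcal B)\}.$$

Given finitely many points of $X$, there is a ball $\mathcal B'\subset\mathcal B$ of radius $\varrho/8$ at distance at least $\varrho/8$ from all of them. Indeed, the concentric ball of radius $\varrho/2$ contains an infinite $\varrho/2$-separated set. Some member of that set has distance at least $\varrho/4$ from the given points, and we take it as the centre of $\mathcal B'$. At the given points, $\psi_{\mathcal B'}\ge\psi_{\mathcal B}$.

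Start two decreasing chains of balls, a positive and a negative one, with the balls of radius $1$ centred at $2\xi_0$ and $-2\xi_0$. At step $n$ the method produces $x_n=\xi_ne+\zeta_nh$ and $w_n$. If $f(\xi_n)\ge0$, extend the negative chain by one ball. Otherwise extend the positive chain. The new ball is chosen inside the last ball of its chain as above, for the points $Pw_1,\dots,Pw_n$. Answer the evaluation at $w_n$ using $\Psi=\psi_n\xi_0$, where $\psi_n$ is the minimum of $\psi_{\mathcal B}$ over all balls chosen so far.

The function $\psi=\inf_n\psi_n$ is 1-Lipschitz, and $\psi(Pw_n)=\psi_n(Pw_n)$ for every $n$. Thus the constructed run is the run of the method for $\Psi=\psi\xi_0$. The zeros of $\psi$ are exactly the intersection points of those chains that are infinite. At least one chain is infinite, so $F\neq\emptyset$ by (3.12).

Suppose that $x_n\rightharpoonup\xi e\in F$, where $\xi$ is the intersection point of the positive chain. Then $f(\xi_n)\to f(\xi)\ge1$. So the positive chain is extended only finitely often, a contradiction. The negative chain is treated in the same way. $\square$

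## 4. Applications

In this section the control sequences satisfy (1.2) and (W). We first consider the common zero problem of [8, Theorem 4.2]. For an $m$-accretive operator $A$ and $t>0$, the resolvent $(I+tA)^{-1}$ is firmly nonexpansive on $E$, and its fixed point set is $A^{-1}(0)$.

**Theorem 4.1.** *Let $E$ be 2-uniformly smooth, let $A$ be $m$-accretive, and let $B:E\to E$ be $\beta$-inverse-strongly accretive. Suppose that $F=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, $t>0$ and $0<\mu<\beta/K^2$. If $\limsup\delta_n<1$ or $E$ is uniformly convex, then the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_n(I-\mu B)^2x_n+(1-\delta_n)(I+tA)^{-1}x_n\big]$$
*converges strongly to $Q_Fu$ for all $u,x_1\in E$.*

*Proof.* The mapping $S=(I-\mu B)^2$ is strongly nonexpansive by (2.2) and Lemma 2.2. If $Sx=x$ and $z\in F$, then $\|x-z\|\le\|(I-\mu B)x-z\|$, so $Bx=0$ by (2.2). Thus $F(S)=B^{-1}(0)$. Apply Theorem 3.1 with $G=(I+tA)^{-1}$, using (H1) or (H3). $\square$

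Theorem 3.5 shows that convergence in $L^p$, $1<p<2$, requires stronger assumptions on the operators. Let $E$ be $q$-uniformly smooth, $1<q\le2$, and put $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. A mapping $V$ is *$\nu$-inverse-strongly accretive of order $q$* if
$$\langle Vx-Vy,J_q(x-y)\rangle\ge\nu\|Vx-Vy\|^q.$$
This is the customary assumption in such spaces. By [16], there is $c_q>0$ with
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q,\qquad x,y\in E.$$

**Theorem 4.2.** *Let $E$ be $q$-uniformly smooth and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $A,B:C\to E$ and $T:C\to C$ be such that $A$, $B$ and $I-T$ are inverse-strongly accretive of order $q$, with constants $\alpha$, $\beta$ and $\kappa$. Suppose that $F\ne\emptyset$, $0<a\le1$ and*
$$c_q\lambda^{q-1}\le q\alpha,\qquad c_q\mu^{q-1}\le q\beta,\qquad c_qa^{q-1}<q\kappa.$$
*Assume* (a) *or* (b) *of Theorem 3.2, or assume that $E$ is uniformly convex and all three inequalities are strict. Then $(\Delta)$ converges strongly to $Q_Fu$.*

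*Proof.* If $V$ is $\nu$-inverse-strongly accretive of order $q$, then
$$\|(I-tV)x-(I-tV)y\|^q\le\|x-y\|^q-t(q\nu-c_qt^{q-1})\|Vx-Vy\|^q.$$
Hence $S$ is strongly nonexpansive and $G$ is nonexpansive. In the last of the three cases, $G$ is strongly nonexpansive by Lemma 2.2. Theorem 3.1 applies. $\square$

## References

[1] H.H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl. **202** (1996), 150–159.

[2] P.A. Borodin and E. Kopecká, *Weak limits of consecutive projections and of greedy steps*, Proc. Steklov Inst. Math. **319** (2022), 56–63.

[3] R.E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[4] G. Cai, *Viscosity iterative algorithm for variational inequality problems and fixed point problems in a real q-uniformly smooth Banach space*, Fixed Point Theory Appl. **2015** (2015), Article 67.

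[5] L.C. Ceng, C.Y. Wang and J.C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res. **67** (2008), 375–390.

[6] R. Cominetti, J.A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[7] J.M. Dye and S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal. **18** (1992), 199–207.

[8] S.M. Kang, Y.C. Kwun and X. Qin, *Convergence theorems of iterative algorithms for a general system of variational inequalities with applications*, Korean J. Math. **18** (2010), 441–464.

[9] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] S. Reich, *Asymptotic behavior of contractions in Banach spaces*, J. Math. Anal. Appl. **44** (1973), 57–70.

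[11] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[12] S. Saejung, *Halpern's iteration in Banach spaces*, Nonlinear Anal. **73** (2010), 3431–3439.

[13] Y. Song and H. Wang, *Strong convergence for the modified Mann's iteration of λ-strict pseudocontraction*, arXiv:1301.2469.

[14] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, arXiv:2612.42517.

[15] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007), 99–106.

[16] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
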